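# The entropy landscape of the binary perceptron: exact from a reference configuration at every density, and for solution pairs at short distance or low density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Wong and Kabashima used the replica method to count the solutions of a random binary perceptron at a given distance from a fixed configuration, and the pairs of solutions at a given distance from each other. We prove their first formula at every density, margin and distance: it is the entropy where it is positive, and no solution exists where it is negative. Below capacity this determines the distance to the nearest solution. The proof also gives the maximum over solutions of a linear objective with i.i.d. log-concave coefficients. The exchange-symmetric form of the second formula is shown to be an upper bound everywhere. It is exact at all sufficiently small distances for every density below capacity, and at all distances up to any fixed $d_1<1$ when the density is small enough. No step uses numerical computation.

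## 1. Introduction

A perceptron with $N$ binary weights can store about $0.833N$ random patterns. Krauth and Mézard [2] obtained this number as the zero of a replica symmetric entropy. To see how the solutions are arranged, Huang, Wong and Kabashima [1] resolved that entropy by Hamming distance. Their first landscape counts solutions at distance $dN$ from a reference configuration. Its zero predicts how many weights must be flipped to learn the patterns. Their second landscape counts pairs of solutions. It is not concave at short distance, which led them to conjecture that solutions are isolated.

The total entropy and the isolation have since been studied rigorously. The replica symmetric entropy was proved at small density in [3, 4]. The capacity at zero margin follows from the bounds of Ding and Sun [5] and Huang [6], a computer verification of their numerical conditions [7], and sharp threshold theorems [8]. A general variational formula for the free energy at positive temperature, with Gaussian patterns, is given in [9]. Isolation of typical solutions was proved for the symmetric perceptron in [10] and for the present model by Gong and Li [11]. The existence of pairs at a given distance in the symmetric model was studied in [12]. To our knowledge, neither curve of [1] has been established.

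Here we prove the first landscape at every density and margin (Theorem 1). The argument also gives the limiting value of a random binary integer program with linearly many constraints (Theorem 2). The average-case results of [13] concern programs with far fewer constraints. For the second landscape we prove an upper bound everywhere, and equality at short distance or low density (Theorem 3).

The upper bounds use Guerra's interpolation [14] and Panchenko's description of overlaps [15, 16]. The error term has a sign because the constraints are convex. For the lower bounds we condition on a message passing iteration, as in [17, 5]. We then replace the second moment calculation by a planting argument [19, 20], with tools from Bayesian inference [21, 22]. This reduces replica symmetry to an inequality between a function of one synapse and a function of one pattern. For the first landscape the inequality follows from positivity of the entropy alone, by two elementary estimates that meet at the constant $2/3$.

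Section 2 defines the model and states the two general bounds. Sections 3 and 4 treat the two landscapes, and Section 5 discusses what remains open. The general bounds are proved in the appendices.

## 2. Problem definition

Let $\xi$ be a $P\times N$ matrix of independent uniform signs, with $P=\lfloor\alpha N\rfloor$, and put $G=\xi/\sqrt N$. Fix a margin $\kappa\in\mathbb R$. A *solution* is a vector $J\in\{\pm1\}^N$ with $(GJ)_\mu\ge\kappa$ for all $\mu$. The model of [1] has $\kappa=0$. All results also hold if the inequalities are strict.

For $0<d<1$, let $\mathcal N_1(d)$ be the number of solutions at distance $\lfloor dN\rfloor$ from a fixed $J^*$. By symmetry we take $J^*=(1,\dots,1)$. Let $\mathcal N_2(d)$ be the number of ordered pairs of solutions at distance $\lfloor dN\rfloor$.

We write $\gamma$ for standard Gaussian measure, $\varphi$ and $\Phi$ for the normal density and distribution function, and $\mathrm{KL}$ for relative entropy. "With high probability" (w.h.p.) refers to $N\to\infty$.

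### 2.1. Replica symmetric formulas

Both counts can be written with site variables $\sigma_i=(S_i,A_i)$:

| | $S_i$ | $A_i$ | $\omega(\sigma)$ | $b$ |
|---|---|---|---|---|
| $k=1$ | $J_i$ | $0$ | $S$ | $0$ |
| $k=2$ | $(J_i^1+J_i^2)/2$ | $(J_i^1-J_i^2)/2$ | $S^2-A^2$ | $d$ |

The distance fixes $N^{-1}\sum_i\omega(\sigma_i)$ at $\tilde q=1-2d$, up to rounding. Pattern $\mu$ requires $((GS)_\mu,(GA)_\mu)$ to lie in the convex set $\mathcal C=\{(h,h'):h-|h'|\ge\kappa\}$.

For $0\le q<1-b$ put $\chi=1-b-q$. With $y,y'$ independent standard Gaussians and $u\sim N(0,q)$, define

$$H(u)=\mathbb P_{y,y'}\big[(u+\sqrt\chi\,y,\sqrt b\,y')\in\mathcal C\big],\qquad n=H'/H,\qquad \hat q=\alpha\,\mathbb E\,n(u)^2. \tag{1}$$

With $z\sim N(0,\hat q)$, set

$$\mathcal S(q,x)=\alpha\,\mathbb E\log H(u)-\frac{\hat q\chi}{2}+\mathbb E\log\sum_\sigma e^{zS+x\omega(\sigma)}-x\tilde q,\qquad s_k(d)=\inf_{q,x}\mathcal S(q,x). \tag{2}$$

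For $k=1$ this is the functional of [1, Sec. 3.2]. For $k=2$ it is that of [1, Sec. 4.2] on the exchange-symmetric branch, where their overlaps $q$ and $r$ coincide.

Let $\mu_z(\sigma)\propto e^{zS+x\omega(\sigma)}$ and let $m(z)$ be the mean of $S$ under $\mu_z$. For given $q$ there is a unique minimizing $x$, characterized by $\mathbb E\,\mu_z(\omega)=\tilde q$. Gaussian integration by parts gives

$$\min_x\mathcal S(q,x)=\mathcal H-\alpha\mathcal D+\hat q\,\big(q-\mathbb E\,m(z)^2\big). \tag{3}$$

Here $\mathcal H$ is the mean entropy of $\mu_z$, and $\mathcal D=\mathbb E[-\log H(u)-\chi n(u)^2/2]$. A *saddle point* is a $q$, together with its minimizing $x$, such that $q=\mathbb E\,m(z)^2$.

### 2.2. A criterion for exactness

At a saddle point we define two functions on $[0,1]^k$. For $k=1$ all second coordinates are omitted. For $k=2$ a scalar argument $\lambda$ stands for $(\lambda,0)$.

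*The synaptic function.* Draw $\sigma$ from $\mu_z$ and put $X=((S-m(z))/\sqrt\chi,\ A/\sqrt b)$, so that $\mathbb EX_j^2=1$. For $T\in[0,\infty)^k$ observe $Y_j=\sqrt{T_j}X_j+g_j$, with independent standard Gaussian noise. Let

$$\Psi(T)=\mathbb E_z\,\mathrm{KL}(Y\,\|\,\gamma)=\tfrac12\sum_jT_j-I(X;Y\mid z).$$

The standard identities for Gaussian channels [24] read

$$2\partial_j\Psi=\mathbb E\big[\mathbb E(X_j\mid Y,z)^2\big],\qquad 2\partial_j\partial_l\Psi=\mathbb E\,\mathrm{Cov}(X_j,X_l\mid Y,z)^2. \tag{4}$$

Thus $\Psi$ is increasing and convex. Put

$$\mathcal W(\lambda)=\sup_T\big[\tfrac12T\cdot\lambda-\Psi(T)\big].$$

Then $\mathcal W(\mathbf 1)=\mathcal H$. For scalar arguments (4) gives $\Psi(T)\le T^2/4\chi^2$, and hence $\mathcal W(\lambda)\ge\chi^2\lambda^2/4$.

*The pattern function.* Let $\rho_u$ be the law of $(y-\sqrt\chi\,n(u),\,y')$ conditioned on the event in (1). This law is centered and has a density in $L^2(\gamma)$. Obtain $\rho_u^\lambda$ by replacing each coordinate $y_j$ by $\sqrt{\lambda_j}\,y_j+\sqrt{1-\lambda_j}\,g_j$, and put

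$$\mathcal P(\lambda)=\mathbb E_u\,\mathrm{KL}(\rho_u^\lambda\,\|\,\gamma).$$

Then $\mathcal P$ is nondecreasing and $\mathcal P(\mathbf 1)=\mathcal D$. It is continuous, because the noise acts on densities by strongly continuous contractions of $L^2(\gamma)$.

For scalar $\lambda$, let $B$ be a Brownian motion conditioned on the event in (1) with $y=B_1$. Let $e^{\psi_\lambda(w)}$ be the original probability of that event given $B_\lambda=w$. The drift $\psi_\lambda'(B_\lambda)$ of $B$ is a martingale. Girsanov's and Itô's formulas give

$$\begin{gathered}\mathcal P(\lambda)=\mathbb E\big[\psi_\lambda(B_\lambda)-\psi_0(0)-\tfrac\lambda2\psi_0'(0)^2\big],\\ \mathcal P'(\lambda)=\tfrac12\mathbb E\big[\psi_\lambda'(B_\lambda)^2-\psi_0'(0)^2\big],\qquad \mathcal P''(\lambda)=\tfrac12\mathbb E\,\psi_\lambda''(B_\lambda)^2.\end{gathered} \tag{5}$$

Since $e^{\psi_\lambda}$ is a Gaussian convolution of a log-concave function, $-1/(1-\lambda)\le\psi_\lambda''\le0$.

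Call the saddle point *good* if, for some $\theta<1$,

$$\alpha\,\mathcal P(\lambda)\le\theta\,\mathcal W(\lambda)\qquad\text{for all }\lambda\in[0,1]^k. \tag{6}$$

**Proposition 1.** For every $(q,x)$ and $\epsilon>0$, w.h.p. $\mathcal N_k(d)\le e^{N(\mathcal S(q,x)+\epsilon)}$. If $k=1$ and $x\ge0$, the same bound holds for the number of solutions within distance $dN$ of $J^*$.

**Proposition 2.** Suppose that every parameter triple in a neighborhood of $(\alpha,\kappa,d)$ has a good saddle point, with $\chi$ bounded away from zero. Then $s_k(d)>0$, the infimum in (2) is attained at a good saddle point, and $N^{-1}\log\mathcal N_k(d)\to s_k(d)$ in probability.

## 3. Landscape seen from a reference configuration

**Theorem 1.** Let $\alpha>0$, $\kappa\in\mathbb R$ and $0<d<1$.

1. If $s_1(d)>0$, then $N^{-1}\log\mathcal N_1(d)\to s_1(d)$ in probability.
2. If $s_1(d)<0$, then $\mathcal N_1(d)=0$ w.h.p.
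3. If $s_1(1/2)>0$, the distance from $J^*$ to the nearest solution, divided by $N$, converges in probability to $d_{\min}=\inf\{d:s_1(d)>0\}$.

The proof compares the shapes of $\mathcal W$ and $\mathcal P$. For $F$ equal to either function, we have $F(0)=F'(0)=0$, and we set

$$M_F(\lambda)=F(1)-F(\lambda)-(1-\lambda)F'(\lambda).$$

### 3.1. Estimate for one synapse

**Lemma 1.** For $k=1$ and $0<\lambda<1$, we have $(1-\lambda)^2\mathcal W''\ge\frac23M_{\mathcal W}$.

*Proof.* Let $\lambda=2\Psi'(T)$ and $\tau=T/\chi$. The posterior field on $S$ is $h=h_0+\tau S+\sqrt\tau g$, where $h_0=x+z$. Write $m=\tanh h$, $v=1-m^2$ and $\Lambda=\log\cosh h$. Let $\mathcal E(h)$ be the entropy of a sign with mean $m$. From (4) and $\mathcal W'=T/2$,

$$1-\lambda=\frac{\mathbb Ev}{\chi},\qquad \mathcal W''=\frac{\chi^2}{2\,\mathbb Ev^2},\qquad M_{\mathcal W}=\mathcal H-I(X;Y\mid z)=\mathbb E\,\mathcal E.$$

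Let $\nu$ be the law of $h$ reweighted by $v$. The lemma is equivalent to

$$\nu(v)\,\nu(2\mathcal E/v)\le\tfrac32. \tag{7}$$

Given $h_0$, the density of $h$ is the $N(h_0,\tau)$ density multiplied by $e^{-\tau/2}\cosh h/\cosh h_0$. The density of $h_0$ divided by $\cosh h_0$ is log-concave, and convolution preserves log-concavity. Hence $\nu$ has a smooth density $e^{-U}$, with exponential tails, such that $U'-\tanh$ is nondecreasing.

Take independent samples $h_1,h_2$ from $\nu$, and put $\Gamma=(m_1+m_2)(\Lambda_2-\Lambda_1)$. The two factors have the signs of $h_1+h_2$ and $h_2^2-h_1^2$, so $\Gamma\,(h_2-h_1)\ge0$. Integration by parts yields

$$\mathbb E\,(\partial_2-\partial_1)\Gamma=\mathbb E\,\Gamma\,(U'(h_2)-U'(h_1))\ge\mathbb E\,\Gamma\,(m_2-m_1).$$

The integrand on the left is $(m_1+m_2)^2-(v_1-v_2)(\Lambda_2-\Lambda_1)$. The integrand on the right is $(v_1-v_2)(\Lambda_2-\Lambda_1)$. Therefore

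$$4\nu(m^2)\ge\mathbb E(m_1+m_2)^2\ge4\big[\nu(v)\nu(\Lambda)-\nu(v\Lambda)\big].$$

Since $v\Lambda=-\frac12v\log v\le\frac12(1-v)$, we obtain $\nu(v)\nu(\Lambda)\le\frac32(1-\nu(v))$.

Finally, $\mathcal E=\sum_{j\ge1}(1-m^{2j})/(2j(2j-1))$, so

$$\frac{2\mathcal E}{v}=\sum_{i\ge0}m^{2i}\sum_{j>i}\frac1{j(2j-1)}\le2\log2+\sum_{i\ge1}\frac{m^{2i}}{2i}=2\log2+\Lambda.$$

The left side of (7) is thus at most $2\log2\cdot\nu(v)+\frac32(1-\nu(v))\le\frac32$. ∎

### 3.2. Estimate for one pattern

**Lemma 2.** For $k=1$ and $0<\lambda<1$, we have $(1-\lambda)^2\mathcal P''\le\frac23M_{\mathcal P}$.

*Proof.* Define functions of $w\in\mathbb R$ by

$$\ell=\varphi/\Phi,\qquad \bar w=w+\ell,\qquad a=\ell\bar w=-\ell',\qquad D=-\log\Phi-\ell^2/2.$$

Here $\bar w$ and $1-a$ are the mean and variance of an $N(w,1)$ variable conditioned to be positive. Evaluate these functions at $w=((u-\kappa)/\sqrt\chi+B_\lambda)/\sqrt{1-\lambda}$. Then (5) gives $(1-\lambda)^2\mathcal P''=\frac12\mathbb Ea^2$ and $M_{\mathcal P}=\mathbb ED$. It suffices to prove that $a^2\le\frac43D$ pointwise.

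Put $t=\bar w^2/(1-a)-1$. Differentiation gives

$$D'=-\ell(1-a)<0,\qquad (a^2)'=2at\,D',\qquad (at)'=a\bar w\Big[2-\frac{t^2}{1+t}-\frac{at}{1-a}\Big].$$

Both $a$ and $D$ vanish at $+\infty$, so it is enough to show $at\le2/3$.

The product $at$ tends to zero at $+\infty$. It also tends to zero at $-\infty$, where the rescaled conditioned variable becomes exponential and $t\to0$. At a positive maximum the bracket vanishes, so $a=(2+2t-t^2)/(2+3t)$. At such a point, $at\le2/3$ is equivalent to $6t^2-3t^3\le4$. The left side is at most $32/9$ for $t>0$. ∎

### 3.3. Proof of Theorem 1

We have $M_F(0)=F(1)$ and $M_F'=-(1-\lambda)F''$. Integrating the two lemmas gives

$$M_{\mathcal W}(\lambda)/\mathcal H\le(1-\lambda)^{2/3}\le M_{\mathcal P}(\lambda)/\mathcal D.$$

Since $(F/(1-\lambda))'=(F(1)-M_F)/(1-\lambda)^2$, a second integration gives $\mathcal P/\mathcal D\le\mathcal W/\mathcal H$. So the inequality in (6) holds with $\theta=\alpha\mathcal D/\mathcal H$. By (3), *for $k=1$ every saddle point with positive value is good.*

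Suppose $s_1(d)>0$. Since $D\ge0$ and $D(w)\to\infty$ as $w\to-\infty$, we have $\mathcal D\to\infty$ as $q\to1$. As $\mathcal H\le\log2$, (3) forces the existence of $q_1<1$ at which $q>\mathbb Em^2$. This inequality persists for nearby parameters, while $q\le\mathbb Em^2$ at $q=0$. All nearby parameters therefore have a saddle point in $[0,q_1]$. Its value is positive, by uniform continuity of (3) on this interval. Proposition 2 proves part 1.

Part 2 follows from Proposition 1.

For part 3, note that $s_1$ is concave, being an infimum of affine functions of $d$. If $d<d_{\min}$, concavity gives $s_1(d)<0$, so $\mathcal S(q,x)<0$ for some $(q,x)$. This $x$ is positive, because the same pair has a positive value at $d=1/2$. Proposition 1 then excludes all solutions within distance $dN$. Part 1 supplies solutions at distances arbitrarily close to $d_{\min}N$. ∎

At $d=1/2$ the minimizing $x$ is zero. Applying Proposition 1 to $\pm J^*$ shows that $s_1(1/2)$ bounds the total entropy, and so equals it when positive. Consequently $\alpha_s=\sup\{\alpha:s_1(1/2)>0\}$ is the storage capacity, and $s_1(1/2)>0$ for all $\alpha<\alpha_s$. Indeed, the number of solutions decreases with $\alpha$, and a set of $e^{o(N)}$ solutions is destroyed w.h.p. by $\epsilon N$ further patterns. For $\kappa=0$ this is the capacity already known from [5–8].

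### 3.4. Linear objectives

Let $c_1,\dots,c_N$ be i.i.d. with a log-concave density, independent of $\xi$. Define $s_c(\tilde q)$ by (2) with $k=1$ and $\omega=cS$, averaging also over $c$.

**Theorem 2.** For $0<\alpha<\alpha_s$,

$$\frac1N\max\{c\cdot J:\ J\text{ is a solution}\}\longrightarrow\sup\{\tilde q:s_c(\tilde q)>0\}\quad\text{in probability}.$$

*Proof.* The function $s_c$ is concave, and $s_c(0)=s_1(1/2)>0$. Taking $q=0$ and $x\to\infty$ shows that $s_c<0$ on $[\mathbb E|c|,\infty)$. Hence the minimizing $x$ exists at every $\tilde q\ge0$ where $s_c>0$.

Lemma 1 uses only the log-concavity of the law of $h_0$, which is now $z+xc$. So Section 3.3 applies unchanged.

In the appendices, condition on $(c_i)$ and make three changes.

- In Appendix A, sum over $c\cdot J\ge\tilde qN$, with $x\ge0$.
- In Appendix B, sum over $c\cdot J\ge(\tilde q-\epsilon)N$, use $m(z_i,c_i)$, and form the classes from the pairs $(z_i,c_i)$. On a fine enough grid every planted configuration belongs to this sum.
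- In Appendix C, observe that the reserved weights change the objective by $O(\delta N)$.

The argument for part 3 of Theorem 1 now gives the claim. ∎

## 4. Landscape of solution pairs

**Theorem 3.** Fix $\kappa\in\mathbb R$. For all $\alpha>0$, $0<d<1$ and $s>s_2(d)$, w.h.p. $\mathcal N_2(d)\le e^{Ns}$. Moreover $N^{-1}\log\mathcal N_2(d)\to s_2(d)>0$ in probability in each of the following ranges:

(a) $0<\alpha<\alpha_s$ and $0<d<d_0$, for some $d_0(\alpha,\kappa)>0$;

(b) $0<d\le d_1$ and $0<\alpha<\alpha_0$, for any $d_1<1$ and some $\alpha_0(d_1,\kappa)>0$.

The upper bound is Proposition 1. For the rest, consider parameter triples with $\alpha,d>0$ that converge to a limit of one of two types:

- type (a): $d=0$ and $0<\alpha<\alpha_s$;
- type (b): $\alpha=0$ and $0\le d<1$.

We show that they eventually have good saddle points with $\chi$ bounded below. Compactness and Proposition 2 then prove the theorem. Constants $C$ are uniform along the sequence.

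### 4.1. The saddle point

For type (a), take $q_1$ from Section 3.3 for the first landscape at distance $1/2$. As $d\to0$, the functions in (1) converge to those for $k=1$, while $x\to\infty$ and $m\to\tanh$. So eventually $q>\mathbb Em^2$ at $q_1$, and there is a saddle point in $[0,q_1]$. Passing to a subsequence, it converges to a saddle point of the first landscape. The limit has value at least $s_1(1/2)>0$, and so is good.

For type (b), take $q_1$ to be half the limit of $1-d$. Since $\hat q\to0$ and $|m(z)|\le|z|$, there is again a saddle point in $[0,q_1]$.

In both cases $\chi$ is bounded below and $\hat q$ is bounded above.

### 4.2. The difference of the two solutions

We claim that for $\lambda\le1/2$, $\lambda'\in[0,1]$ and every $K>0$,

$$\mathcal P(\lambda,\lambda')\le\mathcal P(\lambda)+Cd\lambda'^2, \tag{8}$$

$$\mathcal W(\lambda,\lambda')\ge\mathcal W(\lambda)+d\lambda'^2\big[K/2-Cd(\cosh K-1)\big]. \tag{9}$$

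To prove (8), condition on $u$ and on the noisy first coordinate. The density of $y'$ with respect to $\gamma$ is then proportional to

$$F(y')=\Phi(w-\varepsilon|y'|)/\Phi(w),\qquad \varepsilon^2=\frac{d}{\chi(1-\lambda)}\le Cd.$$

Here $w$ is an affine function of the two conditioning variables. Its fourth moment is bounded, because $H(u)\ge e^{-C(1+u^2)}$. From $\ell(w)\le1+|w|$ we get

$$1\ge F\ge\exp\big[-\varepsilon|y'|(1+|w|+\varepsilon|y'|)\big].$$

The chi-square divergence $\mathrm{Var}_\gamma F/(\mathbb E_\gamma F)^2$ is therefore at most $Cd(1+|w|)^4$. Since $F$ is even, it has no Hermite component of degree one, so the noise multiplies this divergence by at most $\lambda'^2$. Relative entropy is at most the chi-square divergence, and the chain rule gives (8).

To prove (9), let $T_1$ attain $\mathcal W(\lambda)$. Comparison with linear estimation gives $\lambda\ge T_1/(1+T_1)$, so $T_1\le1$. The prior probability $p_0(z)$ of $A\ne0$ has mean $d$ and satisfies $p_0(0)/\cosh z\le p_0(z)\le p_0(0)$. Hence $p_0\le Cd$. Its posterior probability $p$ given $(z,Y_1)$ is at most $Cd\,e^{C|Y_1|}$, so $\mathbb Ep^2\le Cd^2$.

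Given $(z,Y_1)$, the chi-square divergence of $Y_2$ from $\gamma$ equals $p^2(\cosh(T_2/d)-1)$. Thus

$$\Psi(T_1,T_2)\le\Psi(T_1,0)+Cd^2(\cosh(T_2/d)-1).$$

The choice $T_2=Kd\lambda'$ gives (9).

The bracket in (9) eventually exceeds $2C\alpha$, with $C$ as in (8). For type (a) take $K$ large, and for type (b) take $K$ small. By monotonicity, (6) now follows if, for some $\theta\in[1/2,1)$,

$$\alpha\mathcal P(\lambda)\le\theta\mathcal W(\lambda)\ \text{ on }[0,\tfrac12],\qquad \alpha\mathcal P(\lambda,1)\le\theta\mathcal W(\lambda)\ \text{ on }[\tfrac12,1]. \tag{10}$$

### 4.3. The common part of the two solutions

For type (b), (5) gives $\mathcal P(\lambda)\le\lambda^2$ on $[0,1/2]$. Also $\mathcal P(\lambda,1)\le\mathcal D\le C$ and $\mathcal W(\lambda)\ge\chi^2\lambda^2/4$. So (10) holds as $\alpha\to0$.

For type (a), let $\mathcal P_1,\mathcal W_1$ belong to the limiting saddle point. They satisfy (6) with some $\theta_1<1$.

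On $[0,1/2]$, the second derivatives of $\mathcal P$ and $\mathcal W$ converge uniformly to those of $\mathcal P_1$ and $\mathcal W_1$. This follows by dominated convergence from (4), (5) and $\mathcal W''=1/(4\Psi'')$, since $T_1\le1$. The errors in the functions are therefore $o(1)\lambda^2$, which is negligible against $\mathcal W_1$.

On $[1/2,1]$, $\mathcal P(\lambda,1)\to\mathcal P_1(\lambda)$ uniformly. Indeed, the densities of $\rho_u$ converge in $L^2(\gamma)$, and their relative entropies are at most $C(1+u^2)$. The definition as a supremum gives $\liminf\mathcal W(\lambda)\ge\mathcal W_1(\lambda)$. This is also uniform, since the functions are monotone and $\mathcal W_1$ is continuous.

Hence (10) eventually holds for any $\theta\in(\max(\theta_1,1/2),1)$. ∎

## 5. Discussion and conclusion

The first landscape of [1] is exact wherever it is positive. Its zero gives the least number of weights that must be changed to store the patterns, at every density below capacity.

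Theorem 3 covers part of the non-concave branch of the second landscape at every such density. Section 4 shows that $s_2(d)\to s_1(1/2)$ as $d\to0$. The estimate of Gong and Li on close pairs [11], combined with Theorem 3(a), gives $s_2(d)\le s_1(1/2)-c\sqrt d$ for small $d$. So the exact pair entropy is not concave near zero. At low density, Theorem 3(b) gives the whole curve from $d=0$ through its maximum.

We have not proved the second formula when both density and distance are intermediate. There it remains an upper bound, and Proposition 2 reduces equality to checking the two-variable inequality (6). We do not claim that (6) always holds for pairs.

## Appendix A. Proof of Proposition 1

A *soft constraint* is a function $f:\mathbb R^2\to(-\infty,0]$ that vanishes on $\mathcal C$ and is bounded together with its first three derivatives. Put

$$Z_f=\sum_\sigma\exp\sum_\mu f\big((GS)_\mu,(GA)_\mu\big),\qquad F_N(f)=N^{-1}\mathbb E\log Z_f.$$

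The sum runs over the configurations that satisfy the distance condition, so $\mathcal N_k\le Z_f$. By Azuma's inequality, $N^{-1}\log Z_f-F_N(f)\to0$ in probability. Lindeberg's replacement of the entries of $\xi$ by Gaussians changes $F_N(f)$ by $O(N^{-1/2})$. We may therefore use Gaussian patterns in Appendices A and B.

### A.1. Concavity

Let $\Sigma=\mathrm{diag}(1-b,b)$. For symmetric $Q$ with $0\preceq Q\preceq\Sigma$, define

$$V_f(Q)=\mathbb E_g\log\mathbb E_{g'}\exp f\big(Q^{1/2}g+(\Sigma-Q)^{1/2}g'\big).$$

Let $V$ be the same function with $e^f=\mathbf 1_{\mathcal C}$. For $k=1$ these are functions of one scalar.

Suppose that $e^f$ is log-concave. Let $p$ and $-C$ be the gradient and Hessian of the inner logarithm, as a function of the field $Q^{1/2}g$. By Prékopa's theorem $C\succeq0$. Along a line $Q+s\Delta$, the heat equation gives

$$\frac{dV_f}{ds}=-\tfrac12\mathbb E\,p^{\mathsf T}\Delta p,\qquad \frac{d^2V_f}{ds^2}=-\tfrac12\mathbb E\big[\mathrm{tr}(\Delta C\Delta C)+2p^{\mathsf T}\Delta C\Delta p\big]\le0.$$

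Taking $f=-j\,\mathrm{dist}(\cdot,\mathcal C)^2$ and letting $j\to\infty$ shows that $V$ is concave on its closed domain. At $Q=\mathrm{diag}(q,0)$ we have $p=(n(u),0)$, which identifies a tangent plane.

Now let soft constraints decrease to $\log\mathbf 1_{\mathcal C}$. The continuous functions $V_f$ decrease to $V$ on a compact set. So for some soft $f$ and all $Q$,

$$\alpha V_f(Q)\le\alpha\,\mathbb E\log H(u)-\tfrac12\hat q\,(Q_{11}-q)+\epsilon. \tag{A.1}$$

### A.2. Cascades

Consider a Ruelle probability cascade with parameters $0=\zeta_0<\dots<\zeta_r=1$. Its overlap takes the values $0\preceq Q_1\preceq\dots\preceq Q_r\preceq\Sigma$ with probabilities $w_l=\zeta_l-\zeta_{l-1}$. Put $Q_{r+1}=\Sigma$, $f_{r+1}=f$ and

$$f_l(h)=\zeta_l^{-1}\log\mathbb E\exp\zeta_lf_{l+1}\big(h+(Q_{l+1}-Q_l)^{1/2}g\big).$$

The free energy of one added pattern is $\mathbb Ef_1(Q_1^{1/2}g)$ [15, Ch. 2]. Its gradient in $Q_l$ is $-\frac12w_l\Gamma_l$, where $\Gamma_l$ is the mean of $\nabla f_l\nabla f_l^{\mathsf T}$ under the tilted path measure of the recursion. The sequence $\nabla f_l$ is a martingale under that measure, so $\Gamma_l$ increases with $l$.

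Let $\bar Q=\sum_lw_lQ_l$. Along the path $\bar Q+s(Q_l-\bar Q)$, $0\le s\le1$, the derivative of this free energy is

$$-\tfrac14\sum_{l,l'}w_lw_{l'}\,\mathrm{tr}\big[(Q_l-Q_{l'})(\Gamma_l-\Gamma_{l'})\big]\le0.$$

So the free energy of one added pattern is at most $V_f(\bar Q)$.

### A.3. Interpolation

At time $t\in[0,1]$, use a Poisson$(t\alpha N)$ number of patterns and the field $\sqrt{(1-t)\hat q}\sum_ig_iS_i$. Let $R=N^{-1}\sum_i\sigma_i\sigma_i'^{\mathsf T}$ be the overlap matrix of two replicas. The time derivative of the free energy is

$$\alpha\,\mathbb E\log\langle e^f\rangle-\tfrac12\hat q\,\big(1-b-\mathbb E\langle R_{11}\rangle\big)+o(1), \tag{A.2}$$

where $f$ is evaluated on a fresh pattern.

We use the following results of Panchenko ([15, Chs. 2–3] and [16]). Suppose the self-overlap is fixed and the log partition function has variance $O(N)$, as it does here by the Efron–Stein and Poincaré inequalities.

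- One can add a Gaussian perturbation of variance $o(N)$, depending on auxiliary parameters, so that the Ghirlanda–Guerra identities for vector spins hold asymptotically on average over those parameters.
- Every limiting overlap array that satisfies the identities is a weak limit of cascade arrays as in A.2.

Since $f$ is bounded, polynomial approximation of the logarithm shows that $\mathbb E\log\langle e^f\rangle$ is continuous in the law of the overlap array. By A.2 and (A.1), the upper limit of (A.2) is at most

$$\alpha\,\mathbb E\log H(u)-\hat q\chi/2+\epsilon$$

along any sequence of auxiliary parameters for which the identities hold. The same bound holds on average over the parameters, since otherwise Markov's inequality would select such a sequence that violates it.

At $t=0$ the free energy is at most $\mathbb E\log\sum_\sigma e^{zS+x\omega}-x\tilde q+o(1)$. This also holds for the ball when $k=1$ and $x\ge0$. Fatou's lemma now gives

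$$\limsup F_N(f)\le\mathcal S(q,x)+\epsilon, \tag{A.3}$$

which proves Proposition 1. ∎

## Appendix B. Lower bound for soft constraints

We prove that at a good saddle point every soft constraint satisfies

$$\liminf F_N(f)\ge\mathcal H-\alpha\mathcal D. \tag{B.1}$$

Fix $\eta>0$. We write $o_\eta(1)$ for quantities that vanish when $N\to\infty$ and then $\eta\to0$.

Changing the prescribed distance by $\eta N$ changes $N^{-1}\log Z_f$ by $o_\eta(1)$. Indeed, altering $\eta N$ sites moves the fields by $O(\sqrt{\eta N})$ in norm, and such a map has at most $e^{o_\eta(1)N}$ preimages. So the distance need only be matched approximately.

### B.1. Message passing

Start from $m^0=\sqrt q\,\mathbf 1$ and $n^{-1}=0$, and iterate

$$u^s=Gm^s-\chi n^{s-1},\quad n^s=n(u^s),\quad z^{s+1}=G^{\mathsf T}n^s-\alpha\,\mathbb E[n'(u)]\,m^s,\quad m^{s+1}=m(z^{s+1}).$$

The functions $m,n$ are Lipschitz and $\mathbb Em'=\chi$. By state evolution [17, 18], the empirical laws of the $u^s$ and of the $z^s$ converge, with second moments, to centered Gaussian vectors. Their covariances are $\mathbb Eu^su^{s'}=\mathbb Em^sm^{s'}$ and $\mathbb Ez^{s+1}z^{s'+1}=\alpha\mathbb En^sn^{s'}$. In particular the variances stay at $q$ and $\hat q$.

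For centered jointly Gaussian $Z,Z'$ of equal variance, the Hermite expansion gives

$$\mathbb E(F(Z)-F(Z'))^2\le\mathbb EF'(Z)^2\ \mathbb E(Z-Z')^2.$$

So mean squared differences of successive iterates contract by the factor $\alpha\,\mathbb En'^2\,\mathbb Em'^2$. By (4)–(6), this factor equals $\alpha\mathcal P''(0)/\mathcal W''(0)\le\theta<1$. After a bounded number of steps we have vectors $z$, $u$ and $m=m(z)$ with

$$\|Gm-u-\chi n(u)\|\le\eta\sqrt N\quad\text{w.h.p.} \tag{B.2}$$

Condition from now on on the history of the iteration. Let $\Pi$ and $\Pi'$ project onto the spans of the vectors $n^s$ and $m^s$ that were multiplied by the matrix. By Gaussian conditioning,

$$G=G_0+\Pi^\perp\tilde G\,\Pi'^\perp. \tag{B.3}$$

Here $G_0$ is known, has bounded rank and has norm at most $2\|G\|$. The matrix $\tilde G$ is Gaussian and independent of the history.

### B.2. A planted ensemble

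Round the $z_i$ and $u_\mu$ to a finite grid. This divides the sites and the patterns into classes.

Draw $\sigma$ uniformly among configurations that have prescribed numbers of each site value in each class. Choose these numbers within $O(1)$ of those given by $\mu_z$, and equal for $A=1$ and $A=-1$. Let $X$ be the $N\times k$ matrix with columns $S-\mathbb ES$ and $A$, rescaled by constants so that $X^{\mathsf T}X=NI$.

In each pattern class, approximate the density of $\rho_u$ in $L^2(\gamma)$ by a continuous density $L$. Take $L$ even in $y'$ and bounded above and away from zero. Given $\sigma$, let $\tilde G^*$ have independent rows, where row $\mu$ has density $L_\mu((\tilde GX)_\mu)$ relative to its Gaussian law.

Let $\tilde\Psi$ and $\tilde{\mathcal P}$ be the functions of Section 2.2 for these discretized data, and write $|T|=\sum_jT_j$. With fine enough approximations, all entropies and mean squares change by at most $\eta$, and

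$$\tilde{\mathcal P}\le\mathcal P+\eta,\qquad \tilde\Psi(T)\le\Psi(T)+\eta(1+|T|). \tag{B.4}$$

For large $T$ the second bound uses only $0\le I(X;Y\mid z)\le\log4$.

**Lemma 3.** The marginal law of $\tilde G^*$ satisfies $N^{-1}\mathrm{KL}(\tilde G^*\|\tilde G)=o_\eta(1)$.

*Proof.* Reveal each row of $\tilde G^*$ independently with probability $t$. Reveal also $X\,\mathrm{diag}(T)^{1/2}$ plus standard Gaussian noise. Let $N\Xi_N(t,T)$ be the relative entropy of these data with respect to the pure Gaussian law. The following properties hold.

- $\Xi_N$ is Lipschitz uniformly in $N$, is convex in each $T_j$, and is at most $|T|/2+C$.
- $\Xi_N(0,T)\le\tilde\Psi(T)+o(1)$, because the prior is at most a polynomial in $N$ times the product of its marginals.
- The log-likelihood ratio has variance $O(N)$. By permutation symmetry within classes, its law given $\sigma$ does not depend on $\sigma$. Given $\sigma$, use bounded differences in the rows and Poincaré's inequality in the noise.

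*Step 1: a differential inequality.* Fix $t,T$ and $\delta>0$, and let $\lambda^N=2\nabla_T\Xi_N(t,T+\delta\mathbf 1)$. We claim that

$$\partial_t\Xi_N(t,T)\le\alpha\tilde{\mathcal P}(\lambda^N)+o(1). \tag{B.5}$$

By the chain rule, $N\partial_t\Xi_N$ is the sum over rows of the relative entropy of that row given the other data. Additional conditioning can only increase it. We therefore bound each term by that of a fresh row of the same class, given all the data and the values of $\sigma$ at some random sites. The number of these pinned sites is uniform in $\{0,\dots,\lfloor\sqrt N\rfloor\}$.

By the pinning lemma [20], the mean conditional mutual information between two random sites is then $o(1)$. Hence the overlap matrix of two posterior samples of $X$ is $\Lambda+o(1)$ in probability. Here $\Lambda=\hat X^{\mathsf T}\hat X/N$, and $\hat X$ is the posterior mean.

The density of a fresh row is the posterior average of $L$. It is bounded, and its moments are continuous functions of the overlaps. The sum over rows, divided by $N$, is therefore $\alpha\mathbb E\tilde{\mathcal P}(\Lambda)+o(1)$. In this expression $\tilde{\mathcal P}$ is extended to matrices through the noise $y\mapsto\Lambda^{1/2}y+(I-\Lambda)^{1/2}g$. The extension is continuous, and it is monotone in the semidefinite order by Jensen's inequality. It remains to show that, for each unit vector $v$,

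$$v^{\mathsf T}\Lambda v\le v^{\mathsf T}\mathrm{diag}(\lambda^N)v+o(1)\quad\text{in probability}. \tag{B.6}$$

Consider one more observation $Y'=\sqrt\delta\,Xv+g$. Let $\Delta$ be its log-likelihood ratio given the data without pinning. It is a difference of two quantities of variance $O(N)$, so it concentrates.

The channel $T+\delta\mathbf 1$ is at least as informative as the data together with $Y'$. Its mean overlap matrix is $\mathrm{diag}(\lambda^N)$, by the symmetry $A\mapsto-A$. The first identity in (4) thus gives

$$\mathbb E\Delta\le\tfrac12\delta N\,v^{\mathsf T}\mathrm{diag}(\lambda^N)v.$$

On the other hand, the pinned values have conditional probability $e^{-o(N)}$ w.h.p. By Markov's inequality, the density of $Y'$ given the pinned data is w.h.p. at least $e^{-\sqrt N}$ times the $N(\sqrt\delta\hat Xv,I)$ density. Hence w.h.p.

$$\Delta\ge\sqrt\delta\,Y'\cdot\hat Xv-\tfrac12\delta\|\hat Xv\|^2-o(N)=\tfrac12\delta N\,v^{\mathsf T}\Lambda v-o(N).$$

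The last equality holds because the true $X$ is itself a posterior sample. This proves (B.6), and so (B.5).

*Step 2: comparison.* Let $\Xi$ be a locally uniform subsequential limit of $\Xi_N$. Define

$$U(t,T)=(1-\theta t)\,\Psi\big(T/(1-\theta t)\big).$$

Then $U(1,0)=0$ and $U\ge|T|/2-\log4$. By (6),

$$\partial_tU=\theta\,\mathcal W(2\nabla U)\ge\alpha\,\mathcal P(2\nabla U).$$

For $\epsilon>0$, the function $\Xi-U-\eta|T|-\epsilon t$ attains its maximum on $[0,1]\times[0,\infty)^k$ at some point $(t_0,T_0)$.

Suppose $t_0>0$, and let $|t-t_0|\le\delta$. By convexity, $\partial_j\Xi_N(t,T_0+\delta\mathbf 1)$ is at most the forward difference quotient with step $\sqrt\delta$. The Lipschitz bound and maximality then give

$$\limsup_N\partial_j\Xi_N(t,T_0+\delta\mathbf 1)\le\partial_jU(t_0,T_0)+\eta+O(\sqrt\delta).$$

Integrate (B.5) over $[t_0-\delta,t_0]$, divide by $\delta$, and let $N\to\infty$ and then $\delta\to0$. Maximality in $t$, (B.4) and the uniform continuity of $\mathcal P$ yield

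$$\partial_tU+\epsilon\le\alpha\mathcal P(2\nabla U)+o_\eta(1)\quad\text{at }(t_0,T_0).$$

This is impossible for a suitable $\epsilon=o_\eta(1)$. So $t_0=0$, where the maximum is at most $\eta$ by (B.4). Therefore $\Xi(1,0)\le\eta+\epsilon$. ∎

### B.3. Proof of (B.1)

Let $G^*$ be the matrix (B.3) with $\tilde G^*$ in place of $\tilde G$. It has bounded norm in mean square, and $G^*m=Gm$.

The columns of $X$ are centered with covariance of bounded norm. So $G_0X$ and $\Pi'X$ have norm $O(1)$ in mean square. The rows of $\tilde G^*X$ are independent and nearly centered, so $\Pi\tilde G^*X$ has norm $o_\eta(1)\sqrt N$. Together with (B.2), this gives

$$G^*S=u+\chi n(u)+\sqrt\chi\,(\tilde G^*X)_1,\qquad G^*A=\sqrt b\,(\tilde G^*X)_2,$$

up to errors of norm $o_\eta(1)\sqrt N$. If the rows of $\tilde G^*X$ had exactly the laws $\rho_{u_\mu}$, the right sides would lie in $\mathcal C$. Hence the mean of $\sum_\mu f$ at the planted configuration is $-o_\eta(1)N$.

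The prior has entropy $N(\mathcal H-o_\eta(1))$. The mutual information between $\sigma$ and $\tilde G^*$ is at most $\sum_\mu\mathrm{KL}(L_\mu\gamma\|\gamma)=N(\alpha\mathcal D+o_\eta(1))$. Using the posterior as a trial measure in Gibbs' variational principle, we obtain

$$\mathbb E\log Z_f(G^*)\ge N(\mathcal H-\alpha\mathcal D-o_\eta(1)).$$

Talagrand's transport inequality [25] couples $\tilde G^*$ and $\tilde G$ so that

$$\mathbb E\|\tilde G^*-\tilde G\|_F^2\le2N^{-1}\mathrm{KL}(\tilde G^*\|\tilde G)=o_\eta(1).$$

Since $\log Z_f$ is $CN$-Lipschitz in the Frobenius norm, (B.1) follows as $\eta\to0$. ∎

## Appendix C. Proof of Proposition 2

By (A.3) and (B.1), the value of a good saddle point equals $s_k(d)$. It is positive by (6) at $\lambda=\mathbf 1$. By continuity of (3), the good saddle points at nearby parameters have value at least $s_k(d)-\epsilon>0$.

It remains to turn approximate solutions into exact ones. We use a linear program followed by rounding, as do Zhang and Sun [23].

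Choose a small $a>0$ and then a much smaller $\delta>0$. Reserve $r=\lfloor\delta N\rfloor$ pairs of sites. Each pair will carry $S=(y_i,-y_i)$ and $A=0$. The reserved sites add exactly $r$ to the distance if $k=1$, and nothing if $k=2$. On the other $N'=N-2r$ sites, prescribe the remaining distance and the margin $\kappa+4a$. These parameters lie in the neighborhood just described.

*Approximate solutions.* Let $(h_\mu,h'_\mu)$ be the fields on the $N'$ sites, and define the deficits

$$v_\mu=(\kappa+3a-h_\mu+|h'_\mu|)_+.$$

Choose a soft constraint $-\vartheta$ for the margin $\kappa+4a$, with $0\le\vartheta\le1$ and $\vartheta=1$ wherever the deficit is positive.

The function $F(\beta)=F_{N'}(-\beta\vartheta)$ is convex and nonincreasing. For bounded $\beta$ and large $N$, it lies in $[0,\log4]$ by (B.1). So some $\beta=2^j$ with $j_0<j\le2j_0$ satisfies $F(\beta/2)-F(\beta)\le(\log4)/j_0$. By convexity, at this $\beta$,

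$$\mathbb E\Big\langle\sum_\mu\vartheta(h_\mu,h_\mu')\Big\rangle\le\frac{3N}{\beta j_0}.$$

Removing one pattern changes Gibbs probabilities by a factor of at most $e^\beta$. Subgaussian tails then give $\mathbb E\langle v_\mu^2\mathbf 1\{v_\mu^2>C\beta\}\rangle\le e^{-\beta}$ for a suitable $C$. Thus

$$\mathbb E\langle\|v\|^2\rangle\le(3C/j_0+\alpha e^{-\beta})N.$$

Fix $\eta>0$ and take $j_0$ large. With probability arbitrarily close to one, half of the Gibbs mass has $\|v\|\le\eta\sqrt N$. Each configuration has weight at most one, so at least $\frac12e^{N'(s_k(d)-2\epsilon)}$ configurations have this property.

*Repair.* The reserved sites add $Ey$ to the first field. Here $E$ is an independent $P\times r$ matrix whose entries are differences of two uniform signs, divided by $\sqrt N$.

We claim that, with probability $1-o_\eta(1)$, every $v$ with $\|v\|\le\eta\sqrt N$ admits $y\in[-1,1]^r$ with $Ey\ge v-a$. By duality it suffices that, for all unit vectors $p\ge0$,

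$$\|E^{\mathsf T}p\|_1\ge\eta\sqrt N-a\|p\|_1.$$

Only vectors with $\|p\|_1\le\eta\sqrt N/a$ matter. For each of them Khintchine's inequality gives $\mathbb E\|E^{\mathsf T}p\|_1\ge r/\sqrt N$.

By symmetrization and contraction [27], the expected largest deviation from this mean is at most $4\,\mathbb E\sup_p|p\cdot g|$. Here $g=E\varepsilon$ for a random sign vector $\varepsilon$, so $g$ has subgaussian entries. For any $K>0$,

$$|p\cdot g|\le K\eta\sqrt N/a+\|(|g|-K)_+\|_2.$$

With $K=\eta^{-1/2}$ the expected deviation is $o_\eta(1)\sqrt N$. Markov's inequality proves the claim.

By Spencer's theorem in its linear discrepancy form [26], $y$ can be rounded to a sign vector while changing every coordinate of $Ey$ by at most $C\sqrt{\delta\log(2\alpha/\delta)}<a$. The stability of pattern $\mu$, in both copies if $k=2$, is then at least

$$\sqrt{N'/N}\,(\kappa+3a-v_\mu)+v_\mu-2a>\kappa.$$

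Every configuration counted above therefore extends to a distinct solution, or pair of solutions, at the prescribed distance. Since $\eta$, $\delta$ and $\epsilon$ are arbitrarily small, this and Proposition 1 prove Proposition 2. ∎
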